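# Nested bisection is optimal in fixed dimension for ill-conditioned monotone equations with low-precision residuals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number of evaluations needed to solve a convex constrained system of $n$ strongly monotone, Lipschitz continuous equations when each residual component is correctly rounded to $p$ significant bits. Let $\kappa$ be the condition number and $\varepsilon$ the relative accuracy. For every fixed $n\ge2$ there is $c>0$ such that, if $p\le c\log\kappa$ and $\exp(-\kappa^c)\le\varepsilon\le c$, the worst-case number has order $(\log\kappa)^{n-1}\log(1/\varepsilon)$. Nested bisection attains this order from the signs of the components alone. The matching lower bound covers all randomized methods and already holds for gradients of smooth strongly convex functions. Exact residuals allow $O(n\log(\kappa/\varepsilon))$ evaluations, whereas no fixed precision allows a bound polynomial in $n$ and $\log(\kappa/\varepsilon)$. When the rounded components share one exponent, we show that $2^{n-1}$ evaluations are needed once $\log\kappa$ exceeds a constant multiple of $n(n+p)$.

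**Keywords:** systems of nonlinear equations; derivative-free methods; evaluation complexity; floating-point residuals; nested bisection

**Mathematics Subject Classification:** 65H10, 65Y20, 90C25

## 1. Introduction

Monotone systems of equations express the optimality conditions of smooth convex minimization. They also arise in equilibrium models and in image restoration [1]. We consider the problem
$$\theta(a)=0,\qquad a\in\Theta, \tag{1.1}$$
where $\Theta\subseteq\mathbb R^n$ is closed and convex and $\theta:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

Derivative-free projection methods go back to Solodov and Svaiter [2]. They use the fact that all solutions lie on one side of the hyperplane through a trial point $z$ with normal $\theta(z)$. Xia, Ma and Li [3] combined this step with an LS-RMIL conjugate gradient direction, proved convergence without a Lipschitz condition, and compared algorithms by their numbers of evaluations. See also [4]. The proof in [3] uses the exact normal, while a computer supplies a rounded one. Since the hypotheses put no limit on conditioning, a very small rounding error can put the solution on the wrong side. We therefore ask how many evaluations the best possible method needs when residuals have limited precision.

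Let $\kappa$ be the ratio of the Lipschitz constant to the strong monotonicity constant, and let $\varepsilon$ be the relative accuracy. With exact residuals, the center of gravity method [5–7] uses $O(n\log(\kappa/\varepsilon))$ evaluations. Cutting-plane methods remain polynomial if the precision may grow with the problem [8], or if any desired bit of a gradient may be requested [9]. Descent methods for minimization tolerate a fixed relative error [10], but their usual bounds are polynomial in $\kappa$.

Bisection methods need only signs [11, 12]. Nesting one bisection inside another costs a logarithmic factor for each unknown; see [13] for convex functions. For several neighboring problems this product can be beaten. For Tarski fixed points, nested search is optimal in dimension two [14] but not in dimension three [15]. Hollender, Lawrence and Segal-Halevi [16] obtained an exponent of about $n/2$ under componentwise monotonicity conditions. Contractions in the $\ell_p$ norms admit polynomial query bounds [17, 18].

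We show that the product cannot be beaten for (1.1) with low-precision residuals.

- **Floating-point residuals.** Fix $n\ge2$. For some $c=c(n)>0$, the optimal number of evaluations with $p$ significant bits has order $(\log\kappa)^{n-1}\log(1/\varepsilon)$ whenever $p\le c\log\kappa$ and $\exp(-\kappa^c)\le\varepsilon\le c$ (Theorems 1 and 3).
- **Convex minimization.** For fixed $n\ge 2$ and $p\le c\log(1/\varepsilon)$, minimizing a convex function with Lipschitz gradient from rounded gradients alone takes order $\log^n(1/\varepsilon)$ evaluations (Corollary 1).
- **A shared exponent.** If the components are rounded with a common exponent and $\log\kappa\ge Cn(n+p)$, with $C$ absolute, then accuracy $1/4$ takes at least $2^{n-1}$ evaluations (Theorem 2).

In each case the rounding is correct, so the errors are not chosen by an adversary. The lower bounds apply to the algorithm of [3] run on rounded residuals, and to every other choice of direction or line search.

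The upper bounds are elementary versions of classical nested bisection, and our contribution is the lower bounds. Hiding a solution one digit at a time is a standard device [7, 19], and the idea of forcing a fresh inner search at each outer step appears in the planar bound of [14]. We make these costs multiply over any number of levels. We then modify a convex function so that correct rounding conceals the outer levels exactly. That step resembles the construction of compatible tubular neighborhoods [20].

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $B(a,r)$ is a closed ball, and $\log$ has base two. Subscripts such as $u_{\le k}$ select coordinates.

## 2. Algorithm design

### 2.1. Evaluation models and reduced equations

**Assumption A:**

- (A1) Problem (1.1) has a solution $a_*\in B(a_0,R)$.
- (A2) For all $a,b\in\mathbb R^n$,
$$\langle\theta(a)-\theta(b),a-b\rangle\ge\mu\|a-b\|^2,\qquad \|\theta(a)-\theta(b)\|\le L\|a-b\|.$$

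Put $\kappa=L/\mu$. The $p$-bit floating-point numbers, for $p\ge1$, are
$$\mathbb F_p=\{j2^E:\ j,E\in\mathbb Z,\ |j|\le2^p\}.$$
Let $\mathrm{fl}$ denote rounding to the nearest element of $\mathbb F_p$. Ties are broken by a fixed rule that is invariant under scaling by two. An evaluation at $a$ returns one of the following.

- **(S)** The signs of the components $\theta_i(a)$.
- **(F)** The numbers $\mathrm{fl}\,\theta_i(a)$.
- **(E)** The components rounded to the nearest multiples of $2^{E-p}$, where $2^E\le\|\theta(a)\|_\infty<2^{E+1}$. The zero vector is returned unchanged.

A method knows $n,\mu,L,R,a_0,\Theta,p$ and $\varepsilon\in(0,1/2]$. It may use randomness, exact arithmetic and unlimited storage, and may evaluate anywhere in $\mathbb R^n$. It has *accuracy $\varepsilon$* if, for each admissible $\theta$, its output is within $\varepsilon R$ of $a_*$ with probability at least $2/3$. Its cost is its worst-case number of evaluations. Model (F) supplies all the information in (S).

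For $y\in\mathbb R^{n-k}$, let $X_k(y)\in\mathbb R^k$ solve $\theta_{\le k}(x,y)=0$. This subsystem is continuous and strongly monotone, so it has exactly one solution.

**Lemma 1.** *Fix $y\in\mathbb R^{n-k}$ and put $b(s)=(X_{k-1}(s,y),s,y)$. Then*
$$\|b(s)-b(s')\|\le\kappa|s-s'|,\qquad \theta_k(b(s))(s-s_*)\ge\mu(s-s_*)^2,$$
*where $s_*$ is the last coordinate of $X_k(y)$.*

*Proof.* Only coordinate $k$ contributes to the inner product in (A2), so
$$\mu\|b(s)-b(s')\|^2\le\big(\theta_k(b(s))-\theta_k(b(s'))\big)(s-s').$$
The Lipschitz bound gives the first claim. Taking $s'=s_*$ gives the second. $\square$

### 2.2. Algorithm description

Algorithm 1 receives a point $x$ within $r$ of $X_k(y)$ and reduces the error to $r'$.

**Algorithm 1** Bisect$(k,y,x,r,r')$

```
1: if k = 0, return the empty vector.
2: Write x = (x', s), where s is the last coordinate.
3: loop
4:    x' := Bisect(k-1, (s,y), x', 2κr, r/(4κ)).
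5:    if 2κr ≤ r', return (x', s).
6:    s := s - (r/2) sign θ_k(x', s, y);   r := 3r/4.
7: end loop
```

The nested bisection (NB) algorithm treats each index $i$ in turn. It renumbers so that unknown $i$ and equation $i$ come last. It then runs $\lceil\log_{4/3}(\sqrt n/\varepsilon)\rceil$ passes of the loop with $k=n$, $x=a_0$, $r=R$ and $r'=0$, and records the final $s$ as coordinate $i$. Its output is the projection of the resulting vector onto $\Theta$.

## 3. Properties analysis

**Lemma 2.** *Suppose $\|x-X_k(y)\|\le r$ on entry to Algorithm 1. At the start of every pass,*
$$|s-s_*|\le r,\qquad \|x'-X_{k-1}(s,y)\|\le2\kappa r. \tag{3.1}$$
*The returned point is within $r'$ of $X_k(y)$.*

*Proof.* We use induction on $k$. Lemma 1 gives (3.1) initially. After line 4, the point $(x',s,y)$ is within $r/(4\kappa)$ of $b(s)$. Hence $(x',s)$ is within $2\kappa r$ of $X_k(y)$, which justifies line 5.

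The component in line 6 differs from $\theta_k(b(s))$ by at most $\mu r/4$. If $|s-s_*|>r/4$, its sign is that of $s-s_*$, and the new error in $s$ is at most $r/2$. Otherwise the new error is at most $3r/4$. The new error in $x'$ is at most $r/(4\kappa)+\kappa r/2$. Thus (3.1) persists. $\square$

**Theorem 1.** *Under Assumption A, the NB algorithm finds a point of $\Theta$ within $\varepsilon R$ of $a_*$ using at most*
$$n\,\lceil\log_{4/3}(\sqrt n/\varepsilon)\rceil\,(12+8\log\kappa)^{n-1}$$
*evaluations of type (S).*

*Proof.* By (3.1), each recorded coordinate has error at most $\varepsilon R/\sqrt n$. Projection does not increase the distance to $a_*$.

Every recursive call has $r/r'=8\kappa^2$. It therefore executes line 6 at most $J=\lceil\log_{4/3}(16\kappa^3)\rceil$ times. Its cost $N_k$ satisfies $N_k+1\le(J+1)(N_{k-1}+1)$, with $N_0=0$. One outermost pass thus costs at most $(J+1)^{n-1}$, and $J+1\le12+8\log\kappa$. $\square$

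For minimization we also need a bound without strong convexity; compare [13].

**Lemma 3.** *Let $\Phi$ be convex on $\mathbb R^n$, with an $L$-Lipschitz gradient and a minimizer in $B(a_0,R)$. For fixed $n$, a point with objective error at most $\varepsilon LR^2$ can be found with $O(\log^n(1/\varepsilon))$ evaluations of the signs of $\nabla\Phi$.*

*Proof.* Normalize $L=R=1$ and $a_0=0$. We show by induction that, with the other coordinates fixed, minimization over $[-1,1]^k$ to error $\eta\le 1/2$ costs $O(\log^k(1/\eta))$ evaluations.

Let $\phi(s)$ be the minimum over the first $k-1$ coordinates when coordinate $k$ equals $s$, attained at $b'$. Then $\phi$ is convex, $\phi'(s)=\partial_k\Phi(b')$, and $\phi'$ is $1$-Lipschitz. An inner solution $b$ with error $\eta^2/128$ satisfies
$$\tfrac12\|\nabla\Phi(b)-\nabla\Phi(b')\|^2\le\Phi(b)-\Phi(b')-\langle\nabla\Phi(b'),b-b'\rangle\le\eta^2/128.$$
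So $\partial_k\Phi(b)$ is within $\eta/8$ of $\phi'(s)$.

Bisect on its sign until the interval $[s_-,s_+]$ has length at most $\eta/8$. Choose $s=1$ if $s_+=1$, and $s=s_-$ otherwise. Then $\phi'(s)\le\eta/4$ unless $s=-1$, and $\phi'(s)\ge-\eta/4$ unless $s=1$. Hence $\phi(s)-\min_{[-1,1]}\phi\le\eta/2$. One more inner solve finishes the step. $\square$

**Remark 1.** The standard cutting-plane bound survives in model (F) when $p\ge1+\log\kappa$. Let $v$ be the rounded residual at $a$, and put $w=a-a_*$. Then $\|v-\theta(a)\|\le\mu\|w\|/2$, so
$$\langle v,w\rangle\ge\tfrac\mu2\|w\|^2,\qquad \tfrac\mu2\|w\|\le\|v\|\le\tfrac{3L}2\|w\|.$$
The cut through $a$ with normal $v$ retains $B(a_*,\|w\|/(3\kappa))$. Starting from $B(a_0,2R)$, the center of gravity method therefore meets a point with $\|w\|\le\varepsilon R/(3\kappa)$ within $O(n\log(\kappa/\varepsilon))$ steps. The point with the smallest $\|v\|$ has error at most $\varepsilon R$.

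## 4. Hard systems of nonlinear equations

We construct a convex function with one valley for each coordinate. The floor of valley $k$ is specified by random digits that vary with the later coordinates. Rounding will hide each digit of valley $k$ until valley $k-1$ has been located much more accurately. Correcting a wrong digit then moves the point far enough that much of this inner work must be repeated.

### 4.1. General setups

In this section $C$ denotes absolute constants. Let $n\ge2$, $\gamma=2^{-n-2}$ and $q=2^{-c_0n}$, where $c_0$ is a sufficiently large absolute integer. Fix integers
$$m\ge8,\qquad 1\le D\le q^{-m/2},\qquad T=D+4m(n-1).$$

A *position* is a pair $\pi=(t,k)$ with $0\le t\le T$ and *level* $1\le k\le n$. Positions are ordered lexicographically. Put
$$r_\pi=q^{\,t-4m(k-1)},\qquad \ell_\pi=q^{-m}r_\pi.$$
Call $\pi$ *active* if $t>4m(k-1)$. Each active position carries signs $\omega_{\pi,v}\in\{-1,1\}$ indexed by $v=(v_l)_{l>k}\in\mathbb Z^{n-k}$. Level $n$ carries $D$ signs in total.

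Fix smooth functions $\psi,\varphi:\mathbb R\to[0,1]$ vanishing outside $(-1,1)$, with $\psi=1$ on $[-1/2,1/2]$ and $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. We define the following functions of $u\in\mathbb R^n$ in the order of the positions. For active $\pi=(t,k)$, let
$$A_\pi=\prod_{l>k}\chi_{t-1,l},\qquad \Delta_\pi(u)=r_\pi A_\pi(u)\sum_v\omega_{\pi,v}\prod_{l>k}\varphi(u_l/\ell_\pi-v_l). \tag{4.1}$$
For inactive $\pi$, let $\Delta_\pi=0$. For every position, let
$$e_{t,k}(u)=u_k-\sum_{s\le t}\Delta_{s,k}(u),\qquad \chi_\pi=\psi\big(e_\pi/(\gamma r_\pi)\big).$$
Finally, set
$$g_\pi=\tfrac12\chi_{t-1,k}\,(e_{t,k}^2-e_{t-1,k}^2),\qquad f_\pi=\tfrac12\|u\|^2+\sum_{\pi'\le\pi}g_{\pi'},\qquad f=f_{T,n},$$
with $g_\pi=0$ at inactive positions.

The function $\Delta_\pi$ depends only on $u_{>k}$, while $e_\pi,\chi_\pi,g_\pi$ depend only on $u_{\ge k}$. Because of the cutoffs, only finitely many signs matter. Since $|\Delta_\pi|\le r_\pi$,
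$$|e_{t',k}-e_{t,k}|\le2q\,r_{t,k}\qquad(t'\ge t). \tag{4.2}$$
We say that $u$ *passes* $\pi$ if $|e_\pi(u)|\le2\gamma r_\pi$, and *fails* it otherwise.

**Lemma 4.** *For every choice of signs and every $\pi=(t,k)$, the following hold.*

*(i) The function $e_\pi$ is $2$-Lipschitz. For $j=1,2,3$, we have $\|\nabla^j\chi_\pi\|\le C(\gamma r_\pi)^{-j}$ and $\|\nabla^jg_\pi\|\le Cr_\pi^{2-j}$.*

*(ii) If $t\ge1$ and $u$ passes $\pi$, then $u$ passes $(t-1,k)$. Moreover, $\chi_{t-1,k}(u')=1$ whenever $\|u'_{\ge k}-u_{\ge k}\|\le r_\pi$.*

*(iii) Every point within $\gamma r_\pi/2$ of the support of $g_\pi$ passes all $(s,l)$ with $s<t$ and $l\ge k$.*

*(iv) $\|\nabla^2f_\pi-I\|\le1/8$.*

*(v) Let $t\ge1$. Put $e_j=e_{t,j}$ for $j\le k$ and $e_j=e_{t-1,j}$ for $j>k$. Then, for all $u$ and $l$,*
$$\tfrac12\|e_{\le l}(u)\|\le\|(\nabla f_\pi(u))_{\le l}\|\le2\|e_{\le l}(u)\|.$$

*Proof.* (i) Put $K=C2^nn^3$. We prove by induction on $\pi$ that
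$$\|\nabla^j\Delta_\pi\|\le Kr_\pi\ell_\pi^{-j},\qquad \|\nabla^j(e_\pi-u_k)\|\le q\,r_\pi^{1-j}\qquad(j=1,2,3). \tag{4.3}$$
The second bound implies the claims about $e_\pi$ and $\chi_\pi$.

In (4.1), each cutoff has scale $\gamma r_{t-1,l}\ge\ell_\pi$, and at most $2^n$ summands contribute at any point. The product rule gives the first bound in (4.3). Summing over $s\le t$ gives the second. For $j=1$ we use $TKq^m\le q$, and for $j=2,3$ the sum is geometric.

Now put $h=\gamma r_{t-1,k}\ge r_\pi$ and write
$$g_\pi=\chi_{t-1,k}\big(\tfrac12\Delta_\pi^2-e_{t-1,k}\Delta_\pi\big).$$
On its support, $\|\nabla^je_{t-1,k}\|\le Ch^{1-j}$ and $\|\nabla^j\Delta_\pi\|\le r_\pi h^{-j}$ for $0\le j\le3$. Hence $\|\nabla^jg_\pi\|\le Cr_\pi h^{1-j}$. This proves (i), and also gives $\|\nabla^2g_\pi\|\le Cq/\gamma$.

(ii) We have $|e_{t-1,k}(u')|\le(2\gamma+1+2)r_\pi\le\gamma r_{t-1,k}/2$.

(iii) The function $g_\pi$ contains each factor $\chi_{t-1,l}$ with $l\ge k$. On its support, $|e_{t-1,l}|\le\gamma r_{t-1,l}$. Apply the Lipschitz bound and then (ii).

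(iv) Consider the part $\frac12u_j^2+\sum_sg_{s,j}$ of $f_\pi$ that belongs to level $j$. Given $u$, take the largest $s\ge1$ in the sum with $u\in\operatorname{supp}\chi_{s-1,j}$. If there is none, this part equals $\frac12u_j^2$ near $u$. Otherwise, by (ii), it telescopes near $u$ to $\frac12e_{s-1,j}^2+g_{s,j}$, and $|e_{s-1,j}(u)|\le\gamma r_{s-1,j}$.

By (4.3) and the bound on $\nabla^2g_{s,j}$, its Hessian differs from the projector onto coordinate $j$ by at most $Cq/\gamma$. Summing over the levels gives $Cnq/\gamma\le1/8$.

(v) Keep $u_{>l}$ fixed and solve $e_l=\dots=e_1=0$ successively, obtaining $\bar u$. Near $\bar u$, the part of $f_\pi$ at level $j\le l$ equals $\frac12e_j^2$. The other parts do not depend on $u_{\le l}$. Thus $(\nabla f_\pi(\bar u))_{\le l}=0$.

By (iv) and (4.3), both $\|(\nabla f_\pi(u))_{\le l}\|$ and $\|e_{\le l}(u)\|$ lie between $\frac78\|u-\bar u\|$ and $\frac98\|u-\bar u\|$. $\square$

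By (v), the minimizer $u^*$ of $f$ solves $e_{T,k}=0$ for all $k$. Hence
$$|u_k^*|\le2q,\qquad u_n^*=\sum_{i=1}^D\omega_iq^i, \tag{4.4}$$
where $\omega_1,\dots,\omega_D$ are the signs at level $n$. Different choices of these signs give values of $u_n^*$ at least $q^D$ apart.

### 4.2. Counting the evaluations

The *scan* of a point $u$ visits the positions in order. At an active position $\pi=(t,k)$ it reads all signs $\omega_{\pi,v}$ with
$$\|u_{>k}/\ell_\pi-v\|_\infty\le2.$$
At each position it then tests whether $u$ passes, which is decided by the signs read so far. It stops at the first failure. We say that $u$ *reaches* the positions visited.

If $u$ reaches $\pi=(t,k)$, the signs read determine $e_\pi,\chi_\pi,g_\pi$ throughout $B(u,r_{t,1})$. Indeed, these functions involve only positions $\pi'\le\pi$, and $\ell_{\pi'}\ge r_{t,1}$.

**Lemma 5.** *Let the signs be independent and uniform. Suppose a procedure chooses at most $N$ points adaptively, learns the signs read by their scans, and then identifies $\omega_1,\dots,\omega_D$ with probability at least $2/3$. Then*
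$$N\ge\tfrac16D\,(m/2)^{n-1}.$$

*Proof.* By averaging, we may take the procedure to be deterministic. The claimed bound is below $q^{-m}$, so we may assume $N\le q^{-m}$.

Call a visit of a point $u$ to an active position $\pi=(t,k)$ *fresh* if $A_\pi(u)=1$ and no earlier point $u'$ that reached $\pi$ satisfies
$$\|u'_{>k}-u_{>k}\|_\infty\le3\ell_\pi. \tag{4.5}$$
A fresh visit is a *miss* if $|e_\pi(u)|\ge3\gamma r_\pi$. Let $F_k$ and $M_k$ count the fresh visits and the misses at level $k$. A miss ends its scan, so $M_1\le N$.

*Step 1: $\mathbb EM_k\ge\frac12\mathbb EF_k$.* Freshness is decided before the signs at that visit are read. At a fresh visit, all signs with nonzero weight in (4.1) are still unread. The weights sum to one, and one of them is at least $2^{-n}=4\gamma$. Flipping its sign changes $e_\pi(u)$ by at least $8\gamma r_\pi$. So the conditional probability of a miss is at least $1/2$.

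*Step 2: $F_{k-1}\ge mM_k$ for $k\ge2$.* Suppose $u$ misses at $\pi=(t,k)$. It has reached the $m$ active positions $\pi'=(t',k-1)$ with $t-m\le t'<t$. Their scales satisfy $\ell_{\pi'}\le q^{2m}r_\pi$.

Fix one such $\pi'$. Starting from $u$, move repeatedly to an earlier point that reached $\pi'$ and satisfies (4.5) for $\pi'$. The process ends at a point $u'$ with no such predecessor, and
$$\|u'_{\ge k}-u_{\ge k}\|\le3\sqrt n\,N\ell_{\pi'}\le\gamma r_\pi/8. \tag{4.6}$$
Since $u$ passes $(t',l)$ for all $l\ge k$, Lemma 4(ii) gives $A_{\pi'}(u')=1$. So this visit to $\pi'$ is fresh. We have assigned $m$ fresh visits to each miss.

Suppose two different misses, by $u$ at $(t,k)$ and by $\tilde u$ at $(\tilde t,k)$ with $t\le\tilde t$, are assigned a common visit. By (4.6),
$$\|u_{\ge k}-\tilde u_{\ge k}\|\le\gamma r_{t,k}/4.$$
If $t=\tilde t$, the later of the two visits is not fresh. If $t<\tilde t$, then $\tilde u$ passes $(t,k)$, and the Lipschitz bound gives $|e_{t,k}(u)|\le\frac52\gamma r_{t,k}$. Both conclusions are contradictions, so the assigned visits are all distinct.

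*Step 3: $\mathbb EF_n\ge D/3$.* The number $F_n$ counts the signs read at level $n$. If $F_n<D$, the conditional probability of success is at most $1/2$. Hence $\mathbb P(F_n=D)\ge1/3$.

Together the steps give $N\ge\mathbb EM_1\ge\frac12(m/2)^{n-1}\,\mathbb EF_n$, as required. $\square$

Lemma 5 applies to any family in which the scan determines the answer to an evaluation. We shall use the following normalization. Suppose a family of gradients has strong monotonicity constant $\mu_0$, Lipschitz constant $L_0$ and roots in $B(0,R_0)$, with $2L_0/\mu_0\le\kappa$. For a suitable integer $j$, the maps
$$a\mapsto2^j\theta\big(R_0(a-a_0)/R\big) \tag{4.7}$$
satisfy Assumption A for every $\Theta\supseteq B(a_0,R)$. Both kinds of rounding commute with the factor $2^j$.

### 4.3. Residuals with a shared exponent

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\log\kappa\ge Cn(n+p)$ and $\Theta\supseteq B(a_0,R)$. In model (E), every method with accuracy $1/4$ under Assumption A needs at least*
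$$\Big(\frac{2\log\kappa}{Cn^2}\Big)^{n-1}\ge2^{n-1}$$
*evaluations. This holds even if $\theta$ is known to be the gradient of a $C^\infty$ function.*

*Proof.* Take
$$D=1,\qquad m=\Big\lfloor\frac{\log\kappa}{20c_0n^2}\Big\rfloor,\qquad \delta=2^{-p}q^{4m+2},\qquad \delta_k=\delta^{k-1}.$$
With $\Lambda=\operatorname{diag}(\delta_k)$ and $u=\Lambda a$, define $\theta(a)=\Lambda\nabla f(u)$. For large $C$ we have $m\ge8$ and $4\delta_n^{-2}\le\kappa$. So (4.7) applies with $R_0=2q/\delta_n$. By (4.4), accuracy $1/4$ identifies $\omega_1$.

We claim that the scan of $u$ determines the rounded residual. This is clear if $u$ passes every position. Otherwise let $(t,k)$ be its first failure. If $t=0$, replace $k$ by the largest level at which $u$ fails $(0,k)$; these tests involve no signs.

By Lemma 4(iii), all later terms at levels at most $k$ vanish near $u$. Terms at higher levels do not depend on $u_{\le k}$. Thus the scan determines $\theta_{\le k}(a)$ exactly.

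It remains to show that the other components round to zero. Put $e_j=e_{T,j}(u)$ and $Z=\max_{j\le k}\delta_j|e_j|$. By (4.2) and Lemma 4(v),
$$Z\ge\gamma\delta_kr_{t,k},\qquad \|\theta_{\le k}(a)\|_\infty\ge Z/(2\sqrt n).$$
For $j>k$, the point $u$ passes $(\max\{t-1,0\},j)$, so $|e_j|\le r_{t,j}/q$. Consequently $\delta_l|e_j|\le2^{-p}qZ/\gamma$ whenever $l>k$ and $j\le l$. Lemma 4(v) now gives
$$|\theta_l(a)|\le2\sqrt n\,2^{-p}qZ/\gamma<2^{-p-2}\|\theta_{\le k}(a)\|_\infty\qquad(l>k).$$
These components round to zero and do not affect the shared exponent. This proves the claim.

Lemma 5 gives $N\ge(m/12)^{n-1}$, which is the stated bound for large $C$. $\square$

## 5. Hard systems with floating-point residuals

In model (F), small components do not round to zero. A method can also locate the surfaces on which a rounded component jumps, and even a tiny hidden term would move these surfaces. We therefore mix the components so that few of these surfaces meet. We then make each hidden term constant across the surfaces in the appropriate coordinate directions.

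### 5.1. General setups

From now on, constants may depend on $n$ but on nothing else. Put $\Gamma=\mathbb F_{p+1}$. This closed set contains $0$ and is invariant under scaling by two. The map $\mathrm{fl}$ is constant on each component of $\mathbb R\setminus\Gamma$.

Let $V$ be an $n\times n$ matrix whose entries are the square roots of $n^2$ distinct primes. We use the fact that square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [21]. In particular, every minor of $V$ is nonzero.

**Lemma 6.** *Let $2\le k\le n$, let $J$ be a set of $k$ row indices, and let $z\in\mathbb R^n$ satisfy $z_{\ge k}=0$. Then*
$$\max_{i\in J}\operatorname{dist}\big((Vz)_i,\Gamma\big)\ge2^{-Cp}\|z\|.$$

*Proof.* Let $w_i$, $i\in J$, be the signed maximal minors of the submatrix with rows $J$ and the first $k-1$ columns. Then $\sum_iw_i(Vz)_i=0$. Their expansions involve disjoint sets of square roots, so the $w_i$ are linearly independent over $\mathbb Q$.

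Let $Y_i$ be integers, not all zero, with $|Y_i|\le2^b$ and $b\ge1$. Then $\sum_iY_iw_i$ is a nonzero algebraic integer of degree at most $2^{n^2}$, and its conjugates have modulus at most $C2^b$. The product of the conjugates is a nonzero integer. Hence
$$\Big|\sum_iY_iw_i\Big|\ge2^{-C_1b}. \tag{5.1}$$

Now take $y\in\Gamma^J$ with $1/2<\|y\|_\infty\le1$. Set $b_1=1$ and $b_{j+1}=C_2(b_j+p)$, with $C_2$ a large integer. One of the $k$ intervals $(2^{-b_{j+1}},2^{-b_j}]$, $1\le j\le k$, contains no $|y_i|$.

The entries above this interval are integer multiples of $2^{-b_j-p-1}$. By (5.1), their contribution to $\sum_iw_iy_i$ has modulus at least $2^{-(C_1+1)(b_j+p+1)}$. For large $C_2$, the remaining entries contribute at most half as much. By scaling,
$$\Big|\sum_iw_iy_i\Big|\ge2^{-Cp}\|y\|_\infty\qquad(y\in\Gamma^J).$$

Choose $y$ nearest to $(Vz)_J$, at distance $\sigma$ in the maximum norm. Then $2^{-Cp}\|y\|_\infty\le C\sigma$. Since $\|z\|\le C(\|y\|_\infty+\sigma)$, the result follows. $\square$

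Assume $m\ge C_*p$ with $C_*$ sufficiently large, and define
$$d_*=q^{4mn},\qquad \delta_1=1,\qquad d_k=d_*\delta_{k-1},\qquad \delta_k=d_k^{10n}\quad(2\le k\le n).$$
Then $d_*$ is smaller than each of the finitely many quantities $2^{-Cp}$ needed below. There are at most $1/d_*$ positions, and $\log(1/\delta_n)\le Cm$.

Let $\Lambda=\operatorname{diag}(\delta_k)$, and let $b_i$ denote row $i$ of $V\Lambda$. Suppose $|I|<k$ and $w=\sum_{i\in I}x_ib_i$. Since the minors of $V$ are nonzero,
$$\|x\|\le C\|w\|/d_k,\qquad \|w_{\ge k}\|\le C\delta_k\|x\|\le Cd_k^{10n-1}\|w\|. \tag{5.2}$$

**Lemma 7.** *Let $2\le k\le n$, $d=d_k$, and let $r$ be an integer power of two. Let $h$ be smooth with $\|\nabla^2h-I\|\le1/2$. Let $g$ be a smooth function of $u_{\ge k}$ with $\|\nabla^jg\|\le Cr^{2-j}$ for $j=1,2,3$. One can construct a smooth function $\tilde g$ on $\mathbb R^n$ with the following properties.*

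*(i) $\|\nabla^j(\tilde g-g)\|\le d^6r^{2-j}$ for $j=0,1,2$.*

*(ii) Near $u$, the function $\tilde g$ is determined by $g$ and $h$ on $B(u,d^2r)$. It vanishes near $u$ if $g$ vanishes on that ball.*

*(iii) If fewer than $k$ of the numbers $\langle b_i,\nabla h(u)\rangle$ lie within $nd^2r$ of $\Gamma$, then*
$$\mathrm{fl}\langle b_i,\nabla(h+\tilde g)(u)\rangle=\mathrm{fl}\langle b_i,\nabla h(u)\rangle\qquad(1\le i\le n).$$

*Proof.* Replace $h$ and $g$ by $h(r\,\cdot)/r^2$ and $g(r\,\cdot)/r^2$, so that $r=1$. Put $\tau_s=d^{2(k-s+1)}$ for $0\le s\le k$.

Let $H$ be the convolution of $h$ with a fixed mollifier scaled to radius $\tau_0$, and set $h_i=\langle b_i,\nabla H\rangle$. Then
$$\|\nabla H-\nabla h\|\le2\tau_0,\qquad \|\nabla^2H-I\|\le\tfrac12,\qquad \|\nabla^3H\|\le C/\tau_0.$$

*Construction.* For $1\le s<k$, let $U_s=\{y:\operatorname{dist}(y,\Gamma)<3\tau_s\}$. The spacing of $\Gamma$ near $y$ is at least $2^{-p-1}|y|$. So every component of $U_s$ has length at most $C2^p\tau_s$.

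Fix a smooth cutoff $\psi_s$ that equals one within $\tau_s$ of $\Gamma$, is supported within $2\tau_s$ of $\Gamma$, and has $j$th derivative bounded by $C\tau_s^{-j}$ for $j\le2$. For $|I|=s$, put $\Psi_I=\prod_{i\in I}\psi_s(h_i)$.

Suppose $h_i(u)\in U_s$ for all $i\in I$. Let $P_I(u)$ be the point of $u+\operatorname{span}\{b_i:i\in I\}$ at which each $h_i$, $i\in I$, equals the midpoint of the component of $U_s$ containing $h_i(u)$. Strong convexity of $H$ gives existence and uniqueness. Together with (5.2), it also gives
$$\|P_I(u)-u\|\le C2^p\tau_s/d\le\sqrt d\,\tau_{s+1}. \tag{5.3}$$
Let $W$ be an orthonormal basis matrix of this span. Implicit differentiation shows that $\nabla P_I$ is the identity minus
$$W(W^{T}\nabla^2H\,W)^{-1}W^{T}\nabla^2H,$$
with the Hessian evaluated at $P_I(u)$. Hence
$$\|\nabla P_I\|\le4,\qquad \|\nabla^2P_I\|\le C/\tau_0,\qquad (\nabla P_I)b_i=0\quad(i\in I). \tag{5.4}$$

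Starting from $G_k=g$, define
$$G_s=G_{s+1}+\sum_{|I|=s}\Psi_I\,(G_{s+1}\circ P_I-G_{s+1}),\qquad s=k-1,\dots,1. \tag{5.5}$$
Each summand extends smoothly by zero outside the domain of $P_I$. Put $\tilde g=G_1$.

*Proof of (ii).* The displacements in (5.3) and the mollification radius sum to at most $\tau_k/2=d^2/2$. The construction is also linear in $g$.

*Proof of (i).* Use the norm $|G|_*=\max_{0\le j\le2}\tau_0^j\sup\|\nabla^jG\|$. Multiplication by $\Psi_I$ and composition with $P_I$ are bounded by $C$ in this norm.

The function $P_I(u)-u$ and its derivatives take values in $\operatorname{span}\{b_i:i\in I\}$. By (5.2)–(5.4), its part $v(u)=(P_I(u)-u)_{\ge k}$ satisfies
$$\|v\|+\|\nabla v\|+\tau_0\|\nabla^2v\|\le Cd^{10n-1}.$$
Since $g$ depends only on $u_{\ge k}$, the chain rule gives $|\Psi_I(g\circ P_I-g)|_*\le Cd^{10n-1}$. Thus
$$|G_s-g|_*\le C|G_{s+1}-g|_*+Cd^{10n-1}.$$
For $j\le2$, it follows that
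$$\|\nabla^j(\tilde g-g)\|\le Cd^{10n-1}\tau_0^{-2}\le d^{2n+2}\le d^6. \tag{5.6}$$

*Proof of (iii).* Let $\Omega_s$ be the set of points at which fewer than $k$ of the $h_i$ lie within $(k-s)\tau_k$ of $\Gamma$. We prove the following claim by downward induction on $s=k-1,\dots,1$:

> If $u\in\Omega_s$, $|I|=s$, and $\operatorname{dist}(h_i(u),\Gamma)<\tau_s$ for all $i\in I$, then $\langle b_i,\nabla G_s(u)\rangle=0$ for all $i\in I$.

Let $J$ be the union of all $s$-element sets $I'$ with $u\in\operatorname{supp}\Psi_{I'}$. If $J=I$, then $G_s=G_{s+1}\circ P_I$ near $u$, and (5.4) proves the claim.

Otherwise $|J|\ge s+1$. Every $h_j(u)$ with $j\in J$ lies within $2\tau_s$ of $\Gamma$, so $|J|<k$. In particular, this case cannot occur for $s=k-1$.

On the ball $B(u,2\sqrt d\,\tau_{s+1})$, each $h_j$ varies by less than $\tau_{s+1}/2$. The ball therefore lies in $\Omega_{s+1}$, and the induction hypothesis applies there to every $(s+1)$-element subset of $J$. So, within this ball, $G_{s+1}$ is constant along $\operatorname{span}\{b_j:j\in J\}$. By (5.3), all summands in (5.5) vanish near $u$. Hence $G_s=G_{s+1}$ near $u$, and the claim follows.

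A point satisfying the hypothesis of (iii) belongs to $\Omega_1$. If $\langle b_i,\nabla h(u)\rangle$ is within $\tau_1/2$ of $\Gamma$, the claim for $I=\{i\}$ shows that adding $\tilde g$ leaves this number unchanged. Otherwise, (5.6) bounds the change by
$$|\langle b_i,\nabla\tilde g(u)\rangle|\le C\delta_k+Cd^{2n+2}<\tau_1/2.$$
The number then stays in the same component of $\mathbb R\setminus\Gamma$. $\square$

We now correct the functions $f_\pi$ in order, writing
$$\hat f_\pi=f_\pi+\sum_{\pi'\le\pi}\eta_{\pi'},\qquad \hat f=\hat f_{T,n}.$$
Put $\eta_\pi=0$ if $\pi$ is inactive or has level one. For any other $\pi=(t,k)$, apply Lemma 7 with $h=\hat f_{t,k-1}$, $g=g_\pi$ and $r=r_\pi$. Then set
$$\rho_\pi=\prod_{j<k}\chi_{t,j},\qquad \eta_\pi=(1-\rho_\pi)(\tilde g_\pi-g_\pi).$$
Since $r_{t,j}\ge d_*r_\pi\ge d_kr_\pi$, Lemmas 4(i) and 7(i) give
$$\|\nabla\eta_\pi\|\le d_k^4r_\pi,\qquad \|\nabla^2\eta_\pi\|\le d_k^3. \tag{5.7}$$
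Inductively, $\|\nabla^2\hat f_\pi-I\|\le1/8+d_*^2\le1/2$, so Lemma 7 applies at every stage. All the $\rho_\pi$ equal one near $u^*$. Hence $u^*$ also minimizes $\hat f$.

**Lemma 8.** *For every $u$, the scan of $u$ determines the componentwise rounding of $V\Lambda\nabla\hat f(u)$.*

*Proof.* Let $\pi_0$ be the last position that $u$ reaches. We first show that the scan determines $\hat f_{\pi_0}$ near $u$.

By Lemma 7(ii), stage $(t,k)$ uses earlier data only within distance $d_k^2r_{t,k}\le d_*r_{t,1}$. The sum of these distances over that stage and all later ones is at most $2nd_*r_{t,1}<r_{t,1}$. Thus the functions $g_{t,k}$ and $\chi_{t,k}$ are needed only on $B(u,r_{t,1})$, where the scan determines them.

It remains to show that no active stage $\pi=(t,k)>\pi_0$ changes the rounded vector at $u$. Write $r=r_\pi$. If $g_\pi$ vanishes on $B(u,\gamma r/2)$, this stage adds nothing near $u$.

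Otherwise, Lemma 4(iii) shows that $u$ passes all positions before $\pi$ of level at least $k$. The failed position $\pi_0$ therefore has level $k_0<k$. By Lemma 4(ii), $u$ also fails $(t,k_0)$. Hence $\rho_\pi=0$ and $\hat f_\pi=\hat f_{t,k-1}+\tilde g_\pi$ near $u$. It suffices to verify the hypothesis of Lemma 7(iii).

Put $d=d_k$. Let $e_j=e_{t,j}(u)$ for $j<k$ and $e_j=e_{t-1,j}(u)$ for $j\ge k$. Define
$$Z=\max_{j<k}\delta_j|e_j|,\qquad z=\Lambda\nabla f_{t,k-1}(u).$$
The failure at $(t,k_0)$ gives $Z\ge\gamma dr$. For $j\ge k$, passing $(t-1,j)$ gives $|e_j|\le r/d$. Hence $\delta_j|e_j|\le Z$ for all $j$, and $\delta_l|e_j|\le d^2Z$ whenever $l\ge k$ and $j\le l$. By Lemma 4(v),
$$\|z_{<k}\|\ge Z/2,\qquad \|z_{\ge k}\|\le Cd^2Z. \tag{5.8}$$

Next consider an earlier correction $\eta_{\pi'}$, with $\pi'=(t',k')$, that does not vanish near $u$. Then $\rho_{\pi'}$ is not identically one near $u$. So $|e_{t',j}(u)|\ge\gamma r_{t',j}/2$ for some $j<k'$. By (4.2),
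$$Z\ge\delta_j|e_j|\ge\gamma d_{k'}r_{\pi'}/4.$$
Now (5.7) gives $\|\nabla\eta_{\pi'}(u)\|\le Cd_*^3Z$. Summing over at most $1/d_*$ positions and using (5.8), we obtain
$$\big\|V\Lambda\nabla\hat f_{t,k-1}(u)-V(z_{<k},0)\big\|\le Cd_*^2Z.$$

By Lemma 6, among any $k$ components of $V\Lambda\nabla\hat f_{t,k-1}(u)$, one has distance from $\Gamma$ at least
$$2^{-Cp}Z/2-Cd_*^2Z\ \ge\ (2n/\gamma)\,d_*Z\ >\ nd^2r.$$
This is the required hypothesis. $\square$

### 5.2. The optimal number of evaluations

**Theorem 3.** *For every $n\ge2$ there is $c=c(n)>0$ with the following property. Suppose*
$$1\le p\le c\log\kappa,\qquad \exp(-\kappa^c)\le\varepsilon\le c,\qquad \Theta\supseteq B(a_0,R).$$
*In model (F), every method with accuracy $\varepsilon$ under Assumption A needs at least*
$$c\,(\log\kappa)^{n-1}\log(1/\varepsilon)$$
*evaluations. This holds even if $\theta$ is known to be the gradient of a $C^\infty$ function. In this range, the NB algorithm is optimal in models (F) and (S) up to a factor depending only on $n$.*

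*Proof.* Put $u=\Lambda V^Ta$ and
$$\theta(a)=\nabla_a\big[\hat f(\Lambda V^Ta)\big]=V\Lambda\nabla\hat f(u).$$
This family has condition number at most $C\delta_n^{-2}\le2^{Cm}$. Choose $m=\lfloor c_1\log\kappa\rfloor$, with $c_1$ small enough that (4.7) applies. If $c$ is sufficiently small compared with $c_1$, then $m\ge\max\{8,C_*p\}$.

The roots lie in $B(0,R_0)$ with $R_0=C/\delta_n$. An error of $\varepsilon R_0$ in $a$ changes $u_n$ by at most $C\delta_n\varepsilon R_0\le C'\varepsilon$.

Take $D=\lfloor c_2\log(1/\varepsilon)\rfloor$. For small $c_2$, and then small $c$, we have $D\ge1$ and $C'\varepsilon<q^D/2$. The restriction $\varepsilon\ge\exp(-\kappa^c)$ ensures $D\le q^{-m/2}$. By (4.4), an accurate output identifies all $D$ signs at level $n$.

By Lemma 8, each evaluation can be answered from one scan. Lemma 5 gives $N\ge D(m/2)^{n-1}/6$, which proves the lower bound. Theorem 1 supplies the matching upper bound. $\square$

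Since $n$ is arbitrary, Theorem 3 rules out any evaluation bound in model (F) that is polynomial in $n$, $p$, $\log\kappa$ and $\log(1/\varepsilon)$.

**Corollary 1.** *For every fixed $n\ge2$ there is $c>0$ such that the following holds when $1\le p\le c\log(1/\varepsilon)$. Consider convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer in $B(a_0,R)$. If only gradient evaluations of type (F) are available, the optimal number needed for objective error $\varepsilon LR^2$ has order $\log^n(1/\varepsilon)$.*

*Proof.* Lemma 3 gives the upper bound. For the lower bound, restrict to strongly convex functions with $\kappa=\varepsilon^{-1/2}$. Objective error $\varepsilon LR^2$ then implies distance at most $\sqrt2\,\varepsilon^{1/4}R$ from the minimizer. Theorem 3 applies when $c$ is small enough. $\square$

## 6. Conclusions

In fixed dimension and in the accuracy range of Theorem 3, the cost of solving a strongly monotone system changes order at a precision proportional to $\log\kappa$. With at least $1+\log\kappa$ significant bits, $O(n\log(\kappa/\varepsilon))$ evaluations suffice. With at most $c(n)\log\kappa$ bits, the optimal order is $(\log\kappa)^{n-1}\log(1/\varepsilon)$, and signs alone attain it.

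We have not determined the complexity between these two precisions, or the best dependence of the constants on $n$. In particular, our bound $2^{n-1}$ with $\log\kappa$ polynomial in $n$ and $p$ is proved only for a shared exponent. The results concern worst cases, and no numerical experiments are reported.
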